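# The Price of Uneven Failure in Selective Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A vendor claims that some union of $K$ score intervals retains a fraction $\kappa$ of inputs at risk at most $\alpha$. Cieślak and Czyżewski showed that refuting this claim at gap $\gamma$ takes about $K/\gamma^2$ samples in general, whereas a square-root rate is possible at constant risk. We ask what it costs to refute a classifier that misses the target at *every* score, but by uneven amounts. If the excess risk lies in $[\gamma,R\gamma]$, the small-gap minimax sample size is of order $K^{1-1/(2m)}/\gamma^2$. Here $m$ is an integer that jumps at explicit values of $R$ set by the coverage floor. Away from the jumps, the exponent therefore takes only the values $\frac12,\frac34,\frac56,\dots$. The same staircase governs general bounded classes of risk functions, and its first step is determined by the abstention odds. With no upper limit on the risk, the sample size is $\Theta(K/(\gamma^2\log^3K))$. The audits use only score ranks and losses, and are valid over the unrestricted null. The method also gives the sharp rate for testing a Gaussian mean for nonnegativity, closing a logarithmic gap in earlier work.

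## 1 Introduction

An auditor is told that a selective classifier can be configured to meet a coverage–risk contract, and must rule out every permitted configuration. Cieślak and Czyżewski (2026), hereafter CC, identify two extremes of this problem. If the error probability does not depend on the score, the sample size can grow like the square root of the menu's dimension. If it varies in an unknown way, the growth is almost linear.

The hard instances of CC combine scores at which the classifier beats the target with scores at which it does not, so the auditor has to weigh one kind against the other. Suppose instead that the classifier misses the target everywhere. Every acceptance rule of every shape then fails, and there is nothing to weigh. One might expect such a classifier to be no harder to refute than one of constant risk, since it can be obtained from one by adding errors. We show that it can be much harder, and determine by how much.

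**The answer in one line.** Suppose the excess risk lies between $\gamma$ and $R\gamma$ at every score. For large $K$ and small $\gamma$,
$$
N\asymp\frac{K^{1-1/(2m)}}{\gamma^2}\quad\text{if }R_{m-1}<R<R_m,\qquad R_0=1,\quad R_m=\coth^2\frac{\operatorname{artanh}\sqrt{1-\kappa}}{2m}.\tag{1}
$$

**Contributions.** Table 1 places the results between the two known extremes.

1. *The staircase law* (Section 3). For general bounded classes of risk functions, the exponent is determined by the number of moments needed to certify infeasibility (Theorem 1). The abstention odds $(1-\kappa)/\kappa$ decide whether the square-root rate is available (Corollary 1).
2. *The location of every step* (Section 3). For classifiers that fail everywhere, we solve the moment problem and obtain (1) (Theorem 2).
3. *The top of the staircase* (Section 4). The cost saturates at $K/(\gamma^2\log^3K)$, with matching bounds (Theorem 3). The Gaussian version gives the sharp separation rate for testing an orthant (Corollary 2).

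**Table 1.** Minimax sample sizes at a fixed contract, in each result's small-gap, large-$K$ regime.

| Power required against | Sample size | Reference |
|---|---|---|
| Constant risk, $2K$ frozen cells | $\Theta(\sqrt K/\gamma^2)$ | CC |
| Excess risk in $[\gamma,R\gamma]$, $R_{m-1}<R<R_m$ | $\Theta(K^{1-1/(2m)}/\gamma^2)$ | Theorem 2 |
| Excess risk at least $\gamma$ | $\Theta(K/(\gamma^2\log^3K))$ | Theorem 3 |
| All robustly infeasible laws | $\Omega(K/(\gamma^2\log K))$, $O(K/\gamma^2)$ | CC |

**Positioning.** Moment matching and unbiased estimation of polynomials are established tools, credited in Section 5. Two features of the audit problem need further work. The vendor's abstained region can absorb one odd moment for free, which is why only even orders appear. Also, an interval may end inside a cell and hide its advantage there, so the audit must control all finer scales without losing a logarithm.

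## 2 The audit problem

The data are i.i.d. pairs $(S,L)$ of a real score and a binary loss. Write $\eta(s)=P(L=1\mid S=s)$. Fix $\alpha,\kappa\in(0,1)$ and $0<\delta<\beta<1$; all constants may depend on these four numbers.

Let $\mathcal A_K$ be the unions of at most $K$ intervals. The null $\mathcal H$ contains every law $Q$ for which some $A\in\mathcal A_K$ satisfies
$$
Q(A)\ge\kappa,\qquad \mu_Q(A):=\mathbb E_Q[\mathbf 1_A(S)(L-\alpha)]\le0 .
$$
As in CC, $N(\mathcal P)$ is the least sample size of a test that rejects with probability at most $\delta$ throughout $\mathcal H$ and at least $\beta$ throughout $\mathcal P$.

**Risk profiles.** The *profile* of $P$ is the law of $(\eta(S)-\alpha)/\gamma$. It records how much the classifier errs, without saying where.

**Definition 1.** A nonempty set $\mathcal V$ of laws on an interval $[a,b]$, $a<b$, is *regular* if it is weakly open among the laws on $[a,b]$ and closed under averaging. The latter means that whenever $X$ has its law in $\mathcal V$, so does every conditional expectation of $X$. The class $\mathcal P(\mathcal V)$ contains all laws with profile in $\mathcal V$, whatever their score marginal.

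For a law $\nu$ with quantile function $q_\nu$, put
$$
F(\nu)=\int_0^\kappa q_\nu(t)\,dt .
$$
Thus $\gamma F(\nu)$ is the margin obtained by accepting the best fraction $\kappa$ of inputs.

The set $\mathcal V_R$ of all laws on $[1,R]$ is regular. We write $\mathcal P_R=\mathcal P(\mathcal V_R)$ and $\mathcal P_\infty=\{P:\eta\ge\alpha+\gamma\text{ a.s.}\}$. Another regular class, for $b>1$, is $\{\nu\text{ on }[a,b]:F(\nu)>\kappa\}$. When $a<0$, it includes classifiers that beat the target on some inputs.

**Definition 2.** The *moment frontier* of order $m\ge1$ is
$$
\Phi_m(\mathcal V)=\inf\{F(\nu_0):\nu_0\text{ has the same first }2m\text{ moments as some }\nu_1\in\mathcal V\},
$$
where $\nu_0$ ranges over all compactly supported laws on $\mathbb R$. Set $\Phi_0=-\infty$.

The frontier is nondecreasing in $m$. If $\inf_{\mathcal V}F>0$, it is eventually positive (Appendix B).

## 3 The staircase law

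**Theorem 1 (Moments determine the exponent).** Let $\mathcal V$ be regular and $m\ge1$. There are $c,C,K_0,\gamma_0>0$, depending also on $(\mathcal V,m)$, such that for $K\ge K_0$ and $\gamma\le\gamma_0$:

(i) if $\Phi_m(\mathcal V)>0$, then
$$N(\mathcal P(\mathcal V))\le C\frac{K^{1-1/(2m)}}{\gamma^2}+C\frac K\gamma\log\frac K\gamma;$$

(ii) if $\Phi_{m-1}(\mathcal V)<0$, then $N(\mathcal P(\mathcal V))\ge cK^{1-1/(2m)}/\gamma^2$, even if the score is known to be uniform.

Hence $N(\mathcal P(\mathcal V))\asymp K^{1-1/(2m)}/\gamma^2$ when $\Phi_{m-1}<0<\Phi_m$ and $\gamma\log(K/\gamma)\le K^{-1/(2m)}$.

*Proof idea.* Cut the score line into $O(K)$ cells. With $K^{1-1/k}/\gamma^2$ samples, no individual cell's risk can be estimated to accuracy $\gamma$, but the first $k$ moments of the cell risks can. The audit rejects when these moments exclude every feasible profile. A second test, run on successively halved cells, bounds what the vendor can gain near the interval endpoints (Appendix D).

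Conversely, profiles that agree below order $k$ cannot be distinguished with a small multiple of that sample size (Appendix C). A match up to an even order extends to the next odd order by moving a small mass far away. The first order that helps the auditor is therefore even.

**Corollary 1 (The square-root criterion).** Writing $e(\nu)$ and $\sigma(\nu)$ for the mean and standard deviation,
$$
\Phi_1(\mathcal V)=\kappa\inf_{\nu\in\mathcal V}\Big\{e(\nu)-\sigma(\nu)\sqrt{\tfrac{1-\kappa}{\kappa}}\Big\}.
$$
For regular $\mathcal V$, the small-gap sample size is $\Theta(\sqrt K/\gamma^2)$ if this quantity is positive, and $\Omega(K^{3/4}/\gamma^2)$ if it is negative.

For classifiers that fail everywhere, every step can be located.

**Theorem 2 (Location of the steps).** Let $m\ge1$ and $R>1$, and define $R_m$ by (1). Then $\Phi_m(\mathcal V_R)>0$ for $R<R_m$, and $\Phi_m(\mathcal V_R)<0$ for $R>R_m$. Consequently (1) holds for $N(\mathcal P_R)$ in the regime of Theorem 1.

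**Reading the staircase.** The first thresholds are as follows.

| Floor | $K^{1/2}\to K^{3/4}$ | $K^{3/4}\to K^{5/6}$ | $K^{5/6}\to K^{7/8}$ |
|---|---|---|---|
| $\kappa=.5$ | $R_1\approx5.83$ | $R_2\approx21.3$ | $R_3\approx47.0$ |
| $\kappa=.9$ | $R_1\approx38.0$ | $R_2\approx150$ | $R_3\approx336$ |

At 90% coverage, the square-root rate survives an excess risk that varies by a factor of 37, with no smoothness assumption. Each $\mathcal P_R$ also contains the constant-risk law at which CC show, for $\kappa=1/2$, that the intersection–union test and other plug-in certificates need $\Omega(K/\gamma^2)$ samples. At that floor, these certificates lose a factor $K^{1/(2m)}$ on the $m$th step.

## 4 Where does the staircase end?

The constants in Theorem 1 depend on the class. The next bounds are uniform in $R$.

**Theorem 3 (Unlimited failure).** There are $c,C,K_0>0$ with the following property. Let $K\ge K_0$, $2\le R\le\infty$, $\bar R=\min\{R,\log^2K\}$ and $\bar R\gamma\le1-\alpha$. Then
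$$
c\,\frac{K^{1-C/\sqrt{\bar R}}}{\bar R^{3/2}\gamma^2}\le N(\mathcal P_R)\le C\,\frac{K^{1-c/\sqrt{\bar R}}}{\bar R^{3/2}\gamma^2}+C\frac K\gamma\log\frac K\gamma .
$$
In particular, for $R\ge\log^2K$ and $\gamma\le(\log K)^{-4}$,
$$
N(\mathcal P_R)\asymp\frac{K}{\gamma^2\log^3K}.
$$

*Mechanism.* Measure each cell's excess risk in standard errors. Cells more than a multiple of $\sqrt{\log K}$ above zero can be recognized individually and set aside. On the others, the audit can estimate a polynomial of degree about $\log K$.

Under the alternative, zero is at the *edge* of the remaining range. There a polynomial of degree $m$ resolves a fraction $m^{-2}$ of the range, compared with $m^{-1}$ in the interior. The resolution is thus $(\log K)^{-3/2}$ standard errors, which saves a factor $\log^3K$ in samples.

The case $R=\infty$ is the cost of an audit that keeps its power however the vendor adds errors to a constant-risk classifier. The argument also applies to a classical model.

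**Corollary 2 (Testing the orthant).** Observe $X\sim\mathcal N(\theta,I_M)$ and fix $q\in[1,\infty)$. For large $M$, the critical separation for testing $\theta\ge0$ against $\|\theta_-\|_q\ge\rho$, at level $\delta$ and power $\beta$, is
$$
\rho\asymp M^{1/q}(\log M)^{-3/2}.
$$

## 5 Related work and limitations

The audit problem and the two outer rows of Table 1 are due to CC. Our Poisson calculation follows the one in their heterogeneity lower bound.

Moment-matched priors and polynomial estimators for nonsmooth functionals were developed by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The latter also use a split sample to set aside large coordinates. Exponents of the form $1-1/k$ arise from matching moments in Raskhodnikova et al. (2009) and from estimating them in Kong and Valiant (2018). Chebyshev extrapolation appears in optimal design (Hoel and Levine, 1964) and support estimation (Wu and Yang, 2019). Diakonikolas, Kane and Nikishkin (2015) test over unions of intervals using dyadic partitions. Canonne et al. (2022) study a different interpolation between square-root and nearly linear rates, through a total-variation tolerance.

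Juditsky and Nemirovski (2002) showed that testing positivity is as hard as estimation up to logarithms. For the orthant with $q=2$, the lower bound in Corollary 2 is due to Blanchard, Carpentier and Gutzeit (2018), whose upper bound is of order $\sqrt M$. Our contribution to that problem is the matching test.

**Limitations.** At $R=R_m$ exactly, we obtain only the bounds given by the two neighboring steps. The upper bounds contain the term $(K/\gamma)\log(K/\gamma)$, so we prove sharpness only for small gaps. The floor $\kappa$ is fixed, and Theorem 1 concerns risks that vary on the scale of $\gamma$. Constants are not tuned, and we report no experiments.

## References

- G. Blanchard, A. Carpentier and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.* 12.
- T. Cai and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
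- C. Canonne, A. Jain, G. Kamath and J. Li (2022). The price of tolerance in distribution testing. *COLT*.
- D. Cieślak and A. Czyżewski (2026). The price of choice in selective prediction. arXiv:2610.29067.
- I. Diakonikolas, D. Kane and V. Nikishkin (2015). Testing identity of structured distributions. *SODA*.
- P. Hoel and A. Levine (1964). Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.* 35.
- A. Juditsky and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30.
- W. Kong and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39.
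- K. Schmüdgen (2017). *The Moment Problem*. Springer.
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

## Appendix A. Roadmap and standard facts

Appendix B treats the moment frontier and proves Theorem 2 and Corollary 1. Appendices C and D prove the lower and upper bounds of Theorems 1 and 3. Appendix E proves Corollary 2. We use three standard facts.

**(F1)** We have $F(\nu)=\max_t\{\kappa t-\int(t-x)_+\,d\nu\}$. Thus $F$ is convex in $\nu$ and does not decrease under averaging. By its definition, $F(\nu)\le\kappa e(\nu)$, and $F$ is 1-Lipschitz in the Wasserstein distance $W_1$.

**(F2)** Let $s_0=1,s_1,\dots,s_{2l+1}$ be real numbers such that the Hankel matrix $(s_{i+j})_{0\le i,j\le l}$ is positive definite. Then they are the moments of a law with $l+1$ atoms. This is Gaussian quadrature (Schmüdgen, 2017, Chapter 9). No condition is placed on $s_{2l+1}$.

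**(F3)** The Chebyshev polynomial $T_m$ satisfies $|T_m|\le1$ on $[-1,1]$, $|T_m(z)|\ge|z|^m$ for real $|z|\ge1$, and $T_m(\cosh t)=\cosh mt$. Moreover,
$$
T_m(1+2y)=\sum_{l=0}^m\frac{(4y)^l}{(2l)!}\prod_{i=0}^{l-1}(m^2-i^2).
$$

## Appendix B. The moment frontier

### B.1 Stability and the free odd moment

**Lemma 1.** Suppose $\Phi_m(\mathcal V)>0$. There is $\epsilon_0>0$ such that $F(\nu)\ge\Phi_m/2$ for every compactly supported $\nu$ whose first $2m$ moments are within $\epsilon_0$ of those of a member of $\mathcal V$.

*Proof.* Take compactly supported $\nu_n$ and $\nu_n'\in\mathcal V$ whose moment differences tend to zero. After passing to a subsequence, $\nu_n'$ converges to a law $\bar\nu$ on $[a,b]$. It suffices to show that $\liminf F(\nu_n)\ge\Phi_m$. Write $s(\cdot)$ for the moment vector up to order $2m$.

Suppose first that $\bar\nu$ has more than $m$ support points, so that its Hankel matrix is positive definite. Fix $t\in(0,1)$. The vector $\{s(\nu_n')-(1-t)s(\nu_n)\}/t$ tends to $s(\bar\nu)$. By (F2), for large $n$ it equals $s(\lambda_n)$ for a finitely supported law $\lambda_n$. The mixture $(1-t)\nu_n+t\lambda_n$ then matches $\nu_n'$ exactly. By (F1),
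$$
\Phi_m\le(1-t)F(\nu_n)+t\kappa e(\lambda_n).
$$
Let $n\to\infty$ and then $t\to0$.

Otherwise, let $g$ be the monic polynomial with a simple zero at each atom of $\bar\nu$. Its degree is at most $m$, so $\int g^2d\nu_n\to0$. The laws $\nu_n$ are tight, and powers below $2m$ are uniformly integrable. Every limit point is therefore supported on the atoms of $\bar\nu$ and shares its moments below order $2m$, so it equals $\bar\nu$. Hence $\nu_n\to\bar\nu$ in $W_1$, and $\lim F(\nu_n)=\lim F(\nu_n')\ge\Phi_m$. ∎

A similar argument shows that $\Phi_m$ is eventually positive if $\inf_{\mathcal V}F>0$. Indeed, consider pairs $(\nu_0,\nu_1)$ that match to orders tending to infinity. By the method of moments, they have a common subsequential $W_1$ limit, so along that subsequence $F(\nu_0)-F(\nu_1)\to0$.

**Lemma 2.** Let $\mathcal V$ be regular and $\Phi_{m-1}(\mathcal V)<0$. There are $\nu_1\in\mathcal V$ and a compactly supported $\nu_0$ that agree in their first $2m-1$ moments, such that $F(\nu_0)<0$ and $\nu_0$ has an atom.

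*Proof.* For $m=1$, take any $\nu_1\in\mathcal V$. Let $\nu_0$ put mass $\kappa$ at $-1$ and the remaining mass at the point that makes the means agree.

For $m\ge2$, start with $\nu_0'$ and $\nu_1'\in\mathcal V$ that agree up to order $2m-2$, with $F(\nu_0')<0$. Let $\lambda$ be uniform on $[a,b]$. By (F2), an $m$-atomic law $\lambda_t$ can match $\lambda$ up to order $2m-2$ and have any prescribed moment of order $2m-1$. Choose that moment so that
$$
\nu_0=(1-t)\nu_0'+t\lambda_t\quad\text{and}\quad\nu_1=(1-t)\nu_1'+t\lambda
$$
agree at order $2m-1$. For small $t>0$, openness gives $\nu_1\in\mathcal V$, and (F1) gives $F(\nu_0)\le(1-t)F(\nu_0')+t\kappa e(\lambda)<0$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

Put
$$
t_d(x)=T_d\Big(\frac{R+1-2x}{R-1}\Big),\qquad \omega=\operatorname{artanh}R^{-1/2}.
$$
Since $(R+1)/(R-1)=\cosh2\omega$, we have $t_d(0)=\cosh2d\omega$. The definition of $R_m$ shows that $\kappa\cosh^2(2m\omega)$ is greater than $1$ for $R<R_m$ and less than $1$ for $R>R_m$.

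**Lemma 3.** For every integer $d\ge0$ there are laws $\nu_1$ on $[1,R]$ and $\nu_0$ on $\{0\}\cup[1,R]$ with the same first $d$ moments and $\nu_0(\{0\})=\cosh^{-2}(d\omega)$.

*Proof.* For $d=0$, take point masses at $1$ and $0$. Otherwise let $1=x_0<\dots<x_d=R$ be the points with $t_d(x_j)=(-1)^j$. Lagrange interpolation gives $g(0)=\sum_jw_jg(x_j)$ for every polynomial $g$ of degree at most $d$, and $w_j$ has sign $(-1)^j$. Taking $g=1$ and $g=t_d$ gives
$$
Z:=\sum_{j\text{ even}}w_j=\frac{1+t_d(0)}2=\cosh^2(d\omega).
$$
The required laws are $\nu_1=Z^{-1}\sum_{j\text{ even}}w_j\delta_{x_j}$ and $\nu_0=Z^{-1}\big(\delta_0+\sum_{j\text{ odd}}|w_j|\delta_{x_j}\big)$. ∎

*Proof of Theorem 2.* Let $R>R_m$. Apply Lemma 3 with $d=2m$ and some $R'\in(R_m,R)$ in place of $R$. The atom at zero has mass greater than $\kappa$. The increasing affine map of $[1,R']$ onto $[1,R]$ preserves the moment match and sends zero to a negative number. Hence $\Phi_m<0$.

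Let $R<R_m$ and $h=t_m^2$, so that $\kappa h(0)>1$. To the left of its first zero, $h$ is convex and decreasing. Its tangent at $0$ lies below $h$ there and is nonpositive afterwards. Hence $h(x)\ge h(0)+h'(0)x$ on all of $\mathbb R$, with $h'(0)<0$.

Suppose $\nu_0$ matches a law on $[1,R]$ up to order $2m$. Use the tangent bound on the lowest mass $\kappa$ of $\nu_0$, and $h\ge0$ on the rest. This gives
$$
1\ge\int h\,d\nu_0\ge\kappa h(0)+h'(0)F(\nu_0).
$$
Thus $\Phi_m\ge(\kappa h(0)-1)/|h'(0)|>0$. ∎

*Proof of Corollary 1.* For $V$ uniform on $[0,1]$,
$$
F(\nu)-\kappa e(\nu)=\operatorname{Cov}\big(q_\nu(V),\mathbf 1\{V\le\kappa\}\big)\ge-\sigma(\nu)\sqrt{\kappa(1-\kappa)}.
$$
Equality holds for the two-point law of the given mean and variance whose lower atom has mass $\kappa$. This proves the formula. Now apply Theorem 1 with $m=1$ and $m=2$. ∎

## Appendix C. Lower bounds

A law $\nu$ defines a prior as follows. Take uniform scores, cut $[0,1]$ into $K$ equal cells, and give cell $i$ risk $\alpha+\gamma x_i$, with the $x_i$ drawn independently from $\nu$.

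Let $\hat\nu$ be the empirical law of the $x_i$. If $F(\hat\nu)\le0$, the resulting law is in $\mathcal H$: accept cells in increasing order of risk, splitting the last one, until the coverage is $\kappa$.

**Lemma 4.** Let $\nu_0,\nu_1$ have equal moments of all orders below $k\ge1$. Assume that:

- $\nu_0$ has an atom of mass at least $\pi$ at $x_*$, and both supports lie within distance $B$ of $x_*$;
- all resulting risks lie in $[0,1]$, and $\eta_*=\alpha+\gamma x_*$ satisfies $\eta_*(1-\eta_*)\ge\alpha(1-\alpha)/2$;
- the two priors give probability at least $1-(\beta-\delta)/8$ to $\mathcal H$ and $\mathcal P$, respectively.

Then $N(\mathcal P)\ge c\,kK^{1-1/k}/(B\gamma)^2$, where $c>0$ depends only on $(\alpha,\delta,\beta,\pi)$.

*Proof.* Suppose a test succeeds with $n$ samples. Run it on a Poisson sample of mean $C'n$, where $C'$ is large enough that a shortage has probability at most $(\beta-\delta)/8$. The two mixtures of Poisson experiments must then be at total variation at least $(\beta-\delta)/2$.

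The counts of errors and correct observations in the cells are sufficient, and different cells are independent under both mixtures. Let $P_x$ be the law of one cell's counts at value $x$, and let $\bar P_i=\int P_x\,d\nu_i$. Put $\tau=C'n\gamma^2/\{K\eta_*(1-\eta_*)\}$. The Poisson likelihood ratios satisfy
$$
\int\frac{dP_x\,dP_{x'}}{dP_{x_*}}=\exp\{\tau(x-x_*)(x'-x_*)\}.
$$
Since $\bar P_0\ge\pi P_{x_*}$,
$$
\chi^2(\bar P_1\Vert\bar P_0)\le\frac1\pi\sum_{r\ge k}\frac{\tau^r}{r!}\Big(\int(x-x_*)^r\,d(\nu_1-\nu_0)\Big)^2\le\frac4\pi\sum_{r\ge k}\Big(\frac{3\tau B^2}{k}\Big)^r .
$$
If $n\le ckK^{1-1/k}/(B\gamma)^2$, then $3\tau B^2/k\le C''cK^{-1/k}$. For small $c$, this gives $K\chi^2\le8C''c/\pi$. The total variation between the $K$-fold products is at most $\frac12(\exp(K\chi^2)-1)^{1/2}$. For small $c$ this is below $(\beta-\delta)/2$, a contradiction. ∎

**Proof of Theorem 1(ii).** Use the pair from Lemma 2 with $k=2m$. The numbers $B$ and $\pi$ are fixed, and the conditions on the risks hold for small $\gamma$. By the law of large numbers and openness, $F(\hat\nu)<0$ under the first prior and $\hat\nu\in\mathcal V$ under the second, with probabilities tending to one. Lemma 4 applies. ∎

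**Proof of the lower bound in Theorem 3.** Since $\mathcal P_{\bar R}\subseteq\mathcal P_R$, we may replace $R$ by $\bar R\ge2$. Then $\omega\le2/\sqrt{\bar R}$.

Apply Lemma 3 with $d=\lfloor c'\sqrt{\bar R}\rfloor$, choosing $c'=c'(\kappa)$ so that the atom at zero has mass at least $(1+\kappa)/2$. By Hoeffding's inequality, at least $\kappa K$ cells have risk $\alpha$ under the first prior, with probability tending to one uniformly in $R$. The second prior always lies in $\mathcal P_{\bar R}$. Apply Lemma 4 with $x_*=0$, $B=\bar R$ and $k=d+1\ge c'\sqrt{\bar R}$. ∎

## Appendix D. Upper bounds

### D.1 Estimating moments of many noisy means

Let $k=2m$, $u\in\mathbb R^M$ and $v>0$, and put
$$
U=\max\{1,16\sqrt{v\log M}\},\qquad \zeta=\max\{1,kv\}\,M^{-1/k}.
$$
Suppose we have preliminary estimates $Y_i$, treated as fixed, with
$$
\max_i|Y_i-u_i|\le U/4.\tag{2}
$$
Suppose we also have estimators $W_{i,r}$, independent across $i$, with
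$$
\mathbb EW_{i,r}=u_i^r,\qquad \mathbb EW_{i,r}^2\le(u_i^2+kv)^r\qquad(1\le r\le k).\tag{3}
$$

The procedure *stops* if some $Y_i<-U/4$. Otherwise it *caps* each coordinate with $Y_i>3U/4$, setting $\tilde u_i=1/2$ and replacing $W_{i,r}$ by $2^{-r}$. For the other coordinates, $\tilde u_i=u_i$. Define
$$
s_r=\frac1M\sum_i\tilde u_i^r,\qquad \hat s_r=\frac1M\sum_iW_{i,r},\qquad s_0=\hat s_0=1.
$$

Three consequences of (2) will be used. Capped coordinates have $u_i>1/2$, so $\tilde u\le u$. If $u\ge0$, the procedure does not stop. Finally, $\tilde u\in[0,1]^M$ if either $u\in[0,1]^M$, or $u\ge0$ and $U=1$.

**Lemma 5.** If $\zeta\le1$ and the procedure does not stop, then $\mathbb E\hat s_r=s_r$ and $\operatorname{Var}\hat s_r\le(32\sqrt\zeta)^k(1+s_k)$ for all $r\le k$.

*Proof.* Unbiasedness follows from (3). Put $w=\max\{1,kv\}=\zeta M^{1/k}$. Both $1$ and $v\log M\le w\log(M^{1/k})$ are at most $wM^{1/k}$. Hence $U^k\le(16\sqrt\zeta)^kM$. Uncapped coordinates have $|u_i|\le U$, so
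$$
\operatorname{Var}W_{i,r}\le(u_i^2+w)^k\le2^k(w^k+U^ku_i^k)\le(32\sqrt\zeta)^kM(1+u_i^k).
$$
Sum over the uncapped coordinates and divide by $M^2$. ∎

Fix $\epsilon\le1/12$. By Chebyshev's inequality, except with probability $k(32\sqrt\zeta/\epsilon^2)^k$,
$$
|\hat s_r-s_r|\le\epsilon^k(1+s_k)\quad\text{for all }r\le k.\tag{4}
$$

Write $T_m(1-2u)^2=\sum_rh_ru^r$, and put $H=\sum_rh_rs_r$ and $\hat H=\sum_rh_r\hat s_r$. The procedure *passes* if it does not stop and $\hat H\le2$.

By (F3), $\sum_r|h_r|=T_m(3)^2\le6^k$ and $s_k\le1+H$. Thus (4) gives $|\hat H-H|\le(2+H)/4$. On this event:

- if $\tilde u\in[0,1]^M$, then $H\le1$ and the procedure passes;
- if the procedure passes, then $H\le4$, and in particular $s_k\le5$.

For $y\ge0$, (F3) gives $T_m(1+2y)^2\ge(m^2y)^q/4$ with $q=2$, and also with $q=4$ when $m\ge2$. For these $q$, passing therefore implies
$$
\frac1M\sum_i\big(m^2(u_i)_-\big)^q\le16.\tag{5}
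$$

### D.2 A screen at all scales

**Proposition 1.** Fix $\epsilon\in(0,1/12]$ and an integer $\Lambda\ge1$. There are $c,C,K_0$ depending on them, and an absolute constant $C_1$, with the following property. Let $K\ge K_0$, $1\le m\le c\log K$, $p\in[0,1]$, $D>0$, $\gamma\in(0,1)$ and
$$
n\ge C\frac{mK^{1-1/(2m)}}{D^2}+C\frac K\gamma\log\frac K\gamma .
$$
Using $O(n)$ observations, a screen constructs $M=\Lambda K$ consecutive cells $I_i$ and either passes or fails. Under every law $Q$, the following hold outside an event of probability at most $\min\{\delta,1-\beta\}$.

(a) Every cell satisfies $|MQ(I_i)-1|\le\epsilon$.

(b) The screen passes if $0\le\eta-p\le D$. It also passes if $\eta\ge p$, $m\ge2$ and $n\ge CK\log K/D^2$.

(c) If it passes, then for every $A\in\mathcal A_K$, with $A_0$ the union of the cells contained in $A$,
$$
\mathbb E[\mathbf 1_{A_0}(L-p)]\ge-\frac{C_1D}{m^2},\qquad
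\mathbb E[\mathbf 1_{A\setminus A_0}(L-p)]\ge-\frac{C_1D}{m^2\sqrt\Lambda}-\frac{4\gamma}\Lambda .
$$

(d) Put $u_i=M\,\mathbb E[\mathbf 1_{I_i}(L-p)]/(2D)$. If the screen passes, it estimates to within $5\epsilon$ the first $2m$ empirical moments of numbers $\tilde u_i\le u_i$, where $\tilde u_i=u_i$ whenever $u_i\le1/2$.

*Proof.* **Step 1: cells.** Break score ties with independent uniform variables. The randomized probability integral transform of $S$ is uniform and has the same ranks. It preserves the conditional risk and turns each score interval into an interval. The screen uses only ranks, so we may assume that $S$ is uniform.

Put $J=\lceil\log_2(1/\gamma)\rceil$ and $M_j=2^jM$ for $0\le j\le J$. Draw $\ell M_J-1$ scores, where $\ell=\lceil C'\epsilon^{-2}\log M_J\rceil$, and cut at every $\ell$th order statistic. Each cell mass has law $\operatorname{Beta}(\ell,(M_J-1)\ell)$. By Chernoff's bound, all these masses lie in $(1\pm\epsilon)/M_J$ except with probability $1/K$. Condition on this event. Merging neighbors in pairs gives levels $J-1,\dots,0$ with the same relative accuracy, which proves (a).

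**Step 2: estimators.** Set $D_j=2^{j/3}D$ if $m=1$, and $D_j=2^{2j/3}D$ if $m\ge2$. For a cell $I$ at level $j$, define
$$
g_I=\frac{M_j\mathbf 1_I(S)(L-p)}{2D_j},\qquad u_I=\mathbb Eg_I,\qquad v_j=\frac{M_j}{2nD_j^2}\ge\frac{\mathbb Eg_I^2}{n}.
$$
Take two independent Poisson batches of mean $n$. They can be drawn from $4n$ observations, except with exponentially small probability.

Let $Y_I$ be $n^{-1}$ times the sum of $g_I$ over the first batch. Since $n\ge M_j\log M_j$, Bernstein's inequality gives $|Y_I-u_I|\le4\sqrt{v_j\log M_j}$ except with probability $2M_j^{-3}$. Hence (2) holds at all levels except with probability $1/K$.

From the second batch $X_1,X_2,\dots$, form
$$
W_{I,r}=n^{-r}\sum_{i_1,\dots,i_r\text{ distinct}}g_I(X_{i_1})\cdots g_I(X_{i_r}).
$$
These variables have mean $u_I^r$ and are independent across the cells of one level. Grouping pairs of tuples by the number $l$ of shared observations gives
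$$
\mathbb EW_{I,r}^2=\sum_{l=0}^r\binom rl^2l!\,\Big(\frac{\mathbb Eg_I^2}{n}\Big)^lu_I^{2(r-l)}\le(u_I^2+kv_j)^r,\tag{6}
$$
which is (3). Run the procedure of Appendix D.1 at each level. The screen passes if every level passes.

**Step 3: simultaneous accuracy.** Let $\zeta_j$ be the value of $\zeta$ at level $j$. The hypotheses give $\zeta_0\le\max\{\exp(-1/(2c)),\Lambda/C\}$.

For $m=1$ we have $v_j=2^{j/3}v_0$, and for $m\ge2$ we have $v_j=2^{-j/3}v_0$. In both cases $\zeta_j^{k/2}\le2^{-j/6}\zeta_0^{k/2}$. The probability that (4) fails at some level that has not stopped is therefore at most
$$
k\big(32\sqrt{\zeta_0}/\epsilon^2\big)^k\sum_{j\ge0}2^{-j/6}.
$$
Taking $c$ small and $C$ large makes this as small as required, uniformly in $k$ and $J$. Statement (d) follows from (4) and $s_k\le5$.

**Step 4: passing.** If $0\le\eta-p\le D$, every $u_I$ lies in $[0,1]$. In the second case of (b), every $u_I$ is nonnegative, and
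$$
v_j\log M_j\le2^{-j/3}(1+j)v_0\log M\le1/256
$$
for large $C$. Thus $U=1$ at every level. In either case all levels pass.

**Step 5: interval endpoints.** The first bound in (c) follows from (5) at level zero and the Cauchy–Schwarz inequality.

Let $A_j$ be the union of the level-$j$ cells contained in $A$. For $j\ge1$, the set $A_j\setminus A_{j-1}$ consists of at most $2K$ such cells. Take $q=2$ if $m=1$ and $q=4$ otherwise. By (5) and Hölder's inequality,
$$
-\mathbb E[\mathbf 1_{A_j\setminus A_{j-1}}(L-p)]\le\frac{2D_j}{M_j}\cdot\frac{(2K)^{1-1/q}(16M_j)^{1/q}}{m^2}\le\frac{16D}{m^2\sqrt\Lambda}\,2^{-j/12}.
$$
Sum over $j$. The remainder $A\setminus A_J$ is covered by $2K$ finest cells, whose total mass is at most $4\gamma/\Lambda$. This proves (c). ∎

### D.3 Proof of the upper bound in Theorem 3

Apply Proposition 1 with $\epsilon=1/12$, $\Lambda=\lceil16/\kappa\rceil$, $p=\alpha+\gamma$ and
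$$
m=\min\Big\{\big\lceil\sqrt{4C_1R/\kappa}\,\big\rceil,\lfloor c\log K\rfloor\Big\},\qquad D=\frac{\kappa\gamma m^2}{4C_1}.
$$
Reject feasibility when the screen passes.

**Level.** On the good event, passing implies that every $A\in\mathcal A_K$ with $Q(A)\ge\kappa$ has
$$
\mu_Q(A)\ge\kappa\gamma-2C_1D/m^2-4\gamma/\Lambda\ge\kappa\gamma/4>0.
$$
So the audit has level $\delta$ over $\mathcal H$.

**Power.** If the first term defines $m$, then $D\ge R\gamma$ and the first case of (b) applies. Otherwise $m\asymp\log K$ and $K^{1/(2m)}$ is bounded. The second case of (b) then applies after increasing $n$ by a constant factor.

The sample size is of order $K^{1-1/(2m)}/(m^3\gamma^2)+(K/\gamma)\log(K/\gamma)$. Since $m\asymp\sqrt{\bar R}$, this is the stated bound. For $\bar R=\log^2K$ and $\gamma\le(\log K)^{-4}$, the second term is at most a constant times the first. ∎

### D.4 Proof of Theorem 1(i)

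Apply Proposition 1 with $p=\alpha+a\gamma$ and $D=2(b-a)\gamma$. We choose $\epsilon$ and $\Lambda$ at the end; the constants $C_2,C_3,C_4$ below do not depend on them. Work on the good event.

Put $z_i=a+4(b-a)\tilde u_i$, and let $\tilde\nu$ be the empirical law of the $z_i$. By (d), a passing screen estimates the first $2m$ moments of $\tilde\nu$ to within $C_2\epsilon$. The audit rejects if the screen passes and these estimates are within $2C_2\epsilon$ of the moments of some member of $\mathcal V$.

**Power.** Under $P\in\mathcal P(\mathcal V)$ the screen passes, and every $u_i\le1/2$. Thus $z_i=a+MP(I_i)(x_i-a)$, where $x_i\in[a,b]$ is the average of $(\eta-\alpha)/\gamma$ over $I_i$. The law $\sum_iP(I_i)\delta_{x_i}$ lies in $\mathcal V$ by closure under averaging. By (a), its moments are within $C_2\epsilon$ of those of $\tilde\nu$, provided $C_2$ was chosen large enough. The audit rejects.

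**Level.** Suppose the audit rejects under $Q$. If $3C_2\epsilon\le\epsilon_0$, Lemma 1 gives $F(\tilde\nu)\ge\Phi_m/2$. The second moment of $\tilde\nu$ is also bounded by a constant.

Let $A\in\mathcal A_K$ have $Q(A)\ge\kappa$, and let $f$ be the fraction of cells that lie in $A_0$. By (a), $|f-Q(A)|\le\epsilon+4/\Lambda$.

The function $G(t)=\int_0^tq_{\tilde\nu}$ is convex, with $G(0)=0<G(\kappa)$, so it is nondecreasing beyond $\kappa$. For $t<\kappa$, Cauchy–Schwarz bounds $G(\kappa)-G(t)$ by a constant times $\sqrt{\kappa-t}$. Hence
$$
\frac1M\sum_{I_i\subseteq A}z_i\ge G(f)\ge\frac{\Phi_m}2-C_3\sqrt{\epsilon+1/\Lambda}.
$$
Now use $\tilde u_i\le u_i$ on $A_0$, and (c) on $A\setminus A_0$:
$$
\frac{\mu_Q(A)}\gamma\ge\frac1M\sum_{I_i\subseteq A}z_i+a\{Q(A)-f\}-\frac{2C_1(b-a)}{m^2\sqrt\Lambda}-\frac4\Lambda\ge\frac{\Phi_m}2-C_4\sqrt{\epsilon+1/\Lambda}.
$$
For small $\epsilon$ and large $\Lambda$ this is positive, so $Q\notin\mathcal H$. A feasible law can therefore be rejected only off the good event. Proposition 1 gives the stated sample size. ∎

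## Appendix E. Proof of Corollary 2

**Upper bound.** Adding and subtracting an independent standard Gaussian vector splits $X$ into two independent $\mathcal N(\theta,2I_M)$ vectors. Divide both by $D=32\sqrt{\log M}$, and put $u=\theta/D$ and $v=2/D^2$. Then $U=1$, and the first copy satisfies (2) with probability tending to one.

From the second copy $Y'$, form $W_{i,r}=v^{r/2}\mathrm{He}_r(Y_i'/\sqrt v)$, where $\mathrm{He}_r$ is the monic Hermite polynomial. This has mean $u_i^r$. Its second moment is the sum in (6), with $v$ in place of $\mathbb Eg_I^2/n$.

Take $m=\lfloor c\log M\rfloor$ with $c$ small. Then $\zeta$ is a small constant, and (4) fails with probability tending to zero. Accept $\theta\ge0$ when the procedure of Appendix D.1 passes. On the good event it passes for every $\theta\ge0$.

Conversely, passing gives $H\le4$. For large $m$, the terms $l=0$ and $l=\lceil q\rceil$ in (F3) give $(m^2y)^q\le C_qT_m(1+2y)^2$ for all $y\ge0$. Passing therefore implies
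$$
\|\theta_-\|_q\le(4C_qM)^{1/q}D/m^2=O\big(M^{1/q}(\log M)^{-3/2}\big).
$$

**Lower bound.** Let $k=\lceil\log M\rceil$, and apply Lemma 3 with $R=k^2$ and $d=k-1$. Since $d\omega\le1$, the atom at zero has mass at least $\cosh^{-2}(1)>0.4$. Put $\theta_i=c(x_i-1)k^{-3/2}$, with the $x_i$ independent.

Under $\nu_1$ we have $\theta\ge0$. Under $\nu_0$ we have $\|\theta_-\|_q\ge c(M/3)^{1/q}k^{-3/2}$ with probability tending to one. The Gaussian likelihood ratios satisfy the kernel identity in the proof of Lemma 4, with $\tau=c^2/k^3$ and $B=k^2$. The same calculation gives $M\chi^2=O(M(3c^2)^k)$, which tends to zero for small $c$. No test can then have level $\delta$ and power $\beta$. ∎
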